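\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\MMS}{\operatorname{MMS}}

\title{Short Proofs of Maximin Share Guarantees\\ under Cost-Sensitive Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents with non-negative additive valuations over indivisible goods, where a good may have up to $k$ holders and sharing reduces its value by a fraction of at most $C$. Salavcova, \v{C}ern\'y and Biswas gave a polynomial-time $\min\{1,(1-C)(k-1)\}$-approximation of the maximin share (MMS) in this model, through a two-phase algorithm. (1)~We give a short, self-contained proof of this guarantee for arbitrary costs and all $1\le k\le n$. We truncate the values, write the goods $k$ times in the same order, and cut the list in a single pass. (2)~The proof yields the factor $(1-C)(k-1)$ even when it exceeds one. (3)~We also shorten their pairing argument for equal-share costs and $k\ge n/2$, which gives exact MMS for even $n$ and 1-out-of-$(n+1)$ MMS for odd $n$.
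\end{abstract}

\section{Introduction}

The \emph{maximin share} (MMS) is a standard benchmark for dividing indivisible goods~\cite{Budish}. It is the value that one of $n$ agents can secure by forming $n$ bundles and choosing last. With three agents, it can already be impossible to give everyone this much in disjoint bundles~\cite{KPW}.

Many goods, such as instruments or servers, can serve several users at some inconvenience to each. Salavcova, \v{C}ern\'y and Biswas~\cite{SCB} model this by letting a good have up to $k$ holders, each of whom loses at most a fraction $C$ of its value. Their main general guarantee, the \emph{Shared Bag-Filling theorem}, states that for additive valuations one can give every agent $\min\{1,(1-C)(k-1)\}$ times her MMS in polynomial time. For equal-share costs and $k\ge n/2$, they also prove an existence theorem by pairing the agents.

The difficulty in the general theorem is that a second copy of a good is useless to an agent who holds the first. The algorithm of~\cite{SCB} therefore tracks the remaining copies and forces certain goods into each new bag. Its analysis uses an invariant on multiplicities, a two-case invariant on values, and an argument excluding dead ends. Large goods are removed in a separate phase, which needs the monotonicity of MMS, and the remaining instance is then rescaled. We ask:

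\begin{center}
\emph{Can the copies be arranged so that ordinary bag-filling\\ never puts the same good into a bag twice?}
\end{center}

It is enough to arrange them periodically. A bag could then repeat a good only after collecting every good, and by that time it has been claimed. Our contributions, all for non-negative additive valuations, are the following.

\begin{enumerate}
\item In Section~\ref{sec:cyclic}, we prove the Shared Bag-Filling theorem for arbitrary costs and $1\le k\le n$, with the uncapped factor $(1-C)(k-1)$ (Theorem~\ref{thm:main}). This proof is our main contribution. It consists of one truncation and two counts. It needs no phase for large goods, no tracking of multiplicities, and no special rule for the last agent. It also covers instances on which the algorithm of~\cite{SCB}, as printed, stalls (Example~\ref{ex:run}).

\item In Section~\ref{sec:half}, we prove the existence theorem for equal-share costs and $k\ge n/2$ in one paragraph (Theorem~\ref{thm:half}). The pairing idea is that of~\cite{SCB}, and the saving here is more modest. We treat both parities together, without a dummy agent or a comparison with two-agent maximin shares.
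\end{enumerate}

The results of~\cite{SCB} on the Sharing Maximin Share concern a different benchmark, and we do not revisit them.

\section{Related Work}

When sharing is free, two holders per good suffice for exact MMS under additive valuations. Barman, Rammohan and Sethia~\cite{BRS} derive this from an approximation result for cardinality constraints~\cite{HH}. Akrami et al.~\cite{Akrami} obtain it by a bag-filling procedure that copies the last good of each bag into the next. Sharing costs were introduced in~\cite{SCB}, the work closest to ours. Wong, Luan and Biswas~\cite{WLB} have since shown that exact MMS allocations exist for $k=2$ and a uniform cost of at most $1/3$. For $k=2$, this improves on the factor proved here, through a longer lone-divider argument that starts from exact maximin partitions. The papers~\cite{BRS,SCB,WLB} all arrange the bundles of a single agent's maximin partition cyclically. We use one cyclic order of the goods for all agents.

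The tools we combine are known. Cutting off the shortest acceptable prefix is the moving knife of Dubins and Spanier~\cite{DS}. Its discrete forms include bag-filling~\cite{GMT} and procedures for goods on paths and cycles~\cite{LT}. The observation that a short interval does not overlap itself when wrapped around underlies McNaughton's scheduling rule~\cite{McN}. The truncated proportional share and its properties in Lemma~\ref{lem:tps} are due to Babaioff, Ezra and Feige~\cite{BEF}. After truncation, one could also round the fractional allocation that gives each agent $k/n$ of every good, using~\cite{BCKM}. The periodic list makes such a rounding theorem unnecessary, and the proofs of our two theorems rely on no outside result.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the agents and $M=\{g_1,\dots,g_m\}$ the goods. Agent $i$ has a value $v_i(g)\ge0$ for each good $g$, and $v_i(S)=\sum_{g\in S}v_i(g)$ for $S\subseteq M$. In statements about running time, the values are rational. The \emph{1-out-of-$d$ maximin share} of agent $i$ is
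\[
\MMS_i^d:=\max_{(B_1,\dots,B_d)}\ \min_{1\le j\le d} v_i(B_j),
\]
where the maximum ranges over partitions of $M$ into $d$ possibly empty bundles. A partition attaining it is a \emph{maximin partition}. Summing over its bundles gives $v_i(M)\ge d\cdot\MMS_i^d$. The usual maximin share is $\MMS_i^n$.

\section{Problem Formulation}

We work in the model of~\cite{SCB}, with a positive integer $k$ as the sharing limit.

\begin{definition}
A tuple $A=(A_1,\dots,A_n)$ of subsets of $M$ is a \emph{$k$-sharing allocation} if, for every good $g$, the set of holders $N_g(A)=\{i: g\in A_i\}$ has between $1$ and $k$ members.
\end{definition}

\begin{definition}
Given costs $c_{i,g}(S)\in[0,1]$ that vanish when $|S|=1$, the \emph{utility} of agent $i$ is
\[
u_i(A)=\sum_{g\in A_i}\bigl(1-c_{i,g}(N_g(A))\bigr)\,v_i(g).
\]
The costs are \emph{equal-share} if $c_{i,g}(S)=1-1/|S|$.
\end{definition}

Let $C$ be the largest cost $c_{i,g}(S)$ with $|S|\le k$. Every $k$-sharing allocation satisfies
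\begin{equation}\label{eq:cost}
u_i(A)\ge(1-C)\,v_i(A_i).
\end{equation}
No good can have more than $n$ holders, so the factor $(1-C)(k-1)$ is to be read with $k\le n$. This convention is implicit in~\cite{SCB}, and the guarantee is false for unrestricted $k$ (Appendix~\ref{app:k}).

\section{MMS Guarantees with Sharing Costs}

Both constructions divide several copies of $M$ among the agents. The first divides each copy separately, and the second joins the copies end to end.

\subsection{Sharing among Half of the Agents}\label{sec:half}

\begin{theorem}[{\cite[Section 5.1]{SCB}}]\label{thm:half}
For non-negative additive valuations, equal-share costs and $k\ge n/2$, there is a $k$-sharing allocation $A$ in which every agent $i$ has $u_i(A)\ge\MMS_i^n$ if $n$ is even, and $u_i(A)\ge\MMS_i^{n+1}$ if $n$ is odd.
\end{theorem}

\begin{proof}
Let $\ell=\lceil n/2\rceil\le k$. Split the agents into $\ell$ groups of one or two, and give each group a copy of $M$. An agent who is alone keeps the whole copy. In a pair, one agent lays out her maximin partition into $2\ell$ bundles. The other takes the $\ell$ bundles she values most, and so gets at least half of her value for $M$. The first keeps the remaining $\ell$ bundles. Thus every agent has $v_i(A_i)\ge\ell\cdot\MMS_i^{2\ell}$. Every good has exactly $\ell$ holders, so $u_i(A)=v_i(A_i)/\ell\ge\MMS_i^{2\ell}$. Finally, $2\ell$ equals $n$ for even $n$ and $n+1$ for odd $n$.
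\end{proof}

\subsection{Approximate MMS via Cyclic Bag-Filling}\label{sec:cyclic}

We now allow arbitrary costs. The \emph{truncated proportional share}~\cite{BEF} of agent $i$ is the largest number $t_i$ among those $t\ge0$ that satisfy
\begin{equation}\label{eq:tps}
\sum_{g\in M}\min\{v_i(g),t\}\ \ge\ nt .
\end{equation}
The truncated values $w_i(g):=\min\{v_i(g),t_i\}$ therefore satisfy
\begin{equation}\label{eq:w}
w_i(g)\le t_i\ \text{ for all } g\in M,
\qquad\text{and}\qquad
w_i(M)\ge nt_i .
\end{equation}
For a list $P$ of goods, $w_i(P)$ is the sum over its entries, counting repetitions. Algorithm~\ref{alg:cyclic} uses only these values and never consults the costs.

\begin{algorithm}[ht]
\caption{Cyclic Bag-Filling}\label{alg:cyclic}
\begin{algorithmic}[1]
\STATE Let $L$ be the list $g_1,\dots,g_m,\ g_1,\dots,g_m,\ \dots$ with $k$ repetitions.
\WHILE{some agent is unserved}
  \STATE Find the shortest prefix $P$ of $L$, possibly empty, such that $w_i(P)\ge(k-1)t_i$ for some unserved agent $i$.
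  \STATE Serve one such agent $i$: let $A_i$ be the set of goods in $P$, and delete $P$ from the front of $L$.
\ENDWHILE
\STATE Add every good that has no holder to $A_1$, and return $A$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\cite{BEF}]\label{lem:tps}
The number $t_i$ exists, is computable in polynomial time, and is at least $\MMS_i^n$.
\end{lemma}

\begin{proof}
Let $R_j$ be agent $i$'s value for all but her $j$ best goods. The left side of~\eqref{eq:tps} equals $\min_{0\le j\le m}(jt+R_j)$, so $t_i$ is the minimum of $R_j/(n-j)$ over $0\le j\le\min\{m,n-1\}$.

For $t=\MMS_i^n$, each of the $n$ bundles of a maximin partition contributes at least $t$ to the left side of~\eqref{eq:tps}: either it contains a good worth at least $t$, or truncation leaves its value unchanged. Hence $t_i\ge\MMS_i^n$.
\end{proof}

Two things must be checked: the list does not run out, and no bag repeats a good.

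\begin{theorem}\label{thm:main}
For non-negative additive valuations, arbitrary costs and $1\le k\le n$, Algorithm~\ref{alg:cyclic} computes in polynomial time a $k$-sharing allocation $A$ with
\[
u_i(A)\ \ge\ (1-C)(k-1)\,\MMS_i^n\qquad\text{for every } i\in N.
\]
In particular, $A$ is an exact MMS allocation whenever $(1-C)(k-1)\ge1$.
\end{theorem}

\begin{proof}
\emph{The list does not run out.} Suppose that agent $i$ is unserved at the start of a round. Every prefix $P$ deleted earlier has $w_i(P)\le kt_i$. Indeed, if $P$ is nonempty, then by minimality it is worth less than $(k-1)t_i$ without its last entry, and that entry adds at most $t_i$. At most $n-1$ prefixes have been deleted, so by~\eqref{eq:w} the remaining list satisfies
\[
w_i(L)\ \ge\ k\cdot nt_i-(n-1)\cdot kt_i\ =\ kt_i .
\]
The prefix sought in Line~3 therefore exists.

\emph{No bag repeats a good.} Any $m$ consecutive entries of $L$ contain each good exactly once, so they are worth $w_i(M)\ge nt_i\ge(k-1)t_i$ to every agent $i$. The shortest acceptable prefix thus has at most $m$ entries, and these are distinct goods.

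It follows that $v_i(A_i)\ge w_i(A_i)\ge(k-1)t_i$ for every $i$. Lemma~\ref{lem:tps} and~\eqref{eq:cost} give the bound on $u_i(A)$. Each good has at most $k$ holders because it is listed $k$ times, and at least one by Line~6. After computing the numbers $t_i$, the algorithm makes one pass over at most $km$ entries with one running sum per agent, which takes polynomial time.
\end{proof}

This contains the Shared Bag-Filling theorem of~\cite[Section 5.2]{SCB}. The next example illustrates the algorithm and shows an advantage of truncating large goods over removing them.

\begin{example}\label{ex:run}
Let $n=5$ and $k=4$, and let all agents value seven goods at $10,10,10,1,1,1,1$. Then $t_i=\MMS_i^5=2$, the truncated values are $2,2,2,1,1,1,1$, and a bag is claimed at value~$6$. Listing goods by index, Algorithm~\ref{alg:cyclic} cuts
\[
1\,2\,3\ \mid\ 4\,5\,6\,7\,1\ \mid\ 2\,3\,4\,5\ \mid\ 6\,7\,1\,2\ \mid\ 3\,4\,5\,6\,7\ \mid\ \cdots
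\]
The first phase of the algorithm in~\cite{SCB} instead assigns the three large goods exclusively. Its second phase then starts with two agents and four copies of each small good, which violates its invariant that no good has more copies than there are remaining agents. In its normalization, a bag containing all four small goods is worth $1/2$, while the acceptance threshold is $3/4$. No bag is ever claimed.
\end{example}

\section{Conclusion}

For additive valuations and $k\le n$, the $(1-C)(k-1)$-MMS guarantee follows from ordinary bag-filling on a periodic list. Truncation limits how much value each bag removes, and periodicity keeps copies of a good in different bags. For $k=2$, Wong, Luan and Biswas~\cite{WLB} obtain a better existence guarantee by using the structure of maximin partitions. It would be interesting to know whether a similarly short argument reaches their bound and extends it to larger $k$.

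\appendix
\section{The Range of the Sharing Limit}\label{app:k}

This appendix explains the convention $k\le n$ and is not used in the proofs above. There is an instance with three additive agents in which no partition gives every agent her MMS~\cite{KPW}. Since there are finitely many partitions, there is a $\delta>0$ such that each of them leaves some agent at least $\delta$ short. Choose $C<1$ with $(1-C)v_i(M)<\delta$ for all $i$, and let every shared good have cost $C$.

In any sharing allocation, the exclusively held goods extend to a partition, so they leave some agent at least $\delta$ short. Her shared goods add less than $\delta$. Hence no MMS allocation exists for any $k$, although $(1-C)(k-1)\ge1$ once $k$ is large enough.

\end{document}
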